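# UNIVERSALITY AND UNDECIDABILITY OF STOCHASTIC APPROXIMATION WITH LAZY PROJECTION

Claude

*Autonomous unpublished manuscript*

The paper concerns the constrained stochastic approximation procedure that accumulates gradient estimates in an unconstrained variable and projects only to decide where to observe next (dual averaging). The objective is a nonconvex quadratic, and the constraint set consists of the positive semidefinite matrices of unit trace. Every trigonometric polynomial flow on a torus is shown to be the exact limiting motion of the procedure on some such problem, in logarithmic time and from suitable starting values. On one fixed problem, it is undecidable whether a given starting value ever leads to an approximately stationary point. These results hold with any prescribed probability less than one, for all bounded regularizers and all bounded gains with divergent sum, under noise conditions that cover Kiefer–Wolfowitz estimates. For exact gradients and the Euclidean or entropic regularizer, convergence to the stationary set is also undecidable from the usual start at zero, when the objective and its dimension are the input.

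## 1. Introduction

Let $f(\cdot)$ be a smooth function on a compact convex set $C$, and let $Y_n$ be a noisy estimate of its gradient at $X_n\in C$. Consider the procedure

$$Z_{n+1}=Z_n-a_nY_n,\qquad X_n\ \text{ maximizes }\ \langle Z_n,X\rangle-h_n(X)\ \text{ over } X\in C. \tag{1}$$

If $h_n(X)=|X|^2/2$, then $X_n$ is the point of $C$ nearest to $Z_n$, while $Z_n$ is free to leave $C$.

Kushner (1974, Section 3) used this recursion on an interval, for the line searches in his stochastic methods of feasible directions. He verified his convergence conditions for convex $f(\cdot)$, and withdrew a more general statement from an earlier report. In several dimensions, (1) is now called lazy projection (Zinkevich (2003)), dual averaging (Nesterov (2009)), or following the regularized leader. One reason for its statistical interest is its ability to identify active constraints despite the noise (Duchi and Ruan (2021)).

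The first order necessary condition for constrained optimality is $\Gamma(X)=0$, where

$$\Gamma(X)=\max_{X'\in C}\langle\nabla f(X),X-X'\rangle .$$

Kushner sought conditions under which all accumulation points of a procedure satisfy such a necessary condition, when there are many stationary points. We show that for (1) there can be no effective criterion that is both necessary and sufficient. This is so even if $f(\cdot)$ is quadratic and $C$ is the set $C_r$ of real positive semidefinite $r\times r$ matrices of unit trace.

- **Any trigonometric polynomial flow occurs.** Given such a vector field $V$ on a torus, there is a quadratic problem on which, from suitable starts, $X_n$ is asymptotic to an embedded exact solution of $\dot y=V(y)$, run in logarithmic time (Theorem 1).
- **Reaching stationarity is undecidable.** There are one rational quadratic problem and one $\varepsilon>0$ such that any input to a universal machine can be coded in $Z_0$. With high probability, $\Gamma(X_n)\to0$ if the machine halts, and $\Gamma(X_n)\ge\varepsilon$ for all $n$ if it does not. In the first case the waiting time has no computable bound (Theorem 2).
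- **The usual start does not help.** With exact gradients, $Z_0=0$, and either of the two usual regularizers, one cannot decide from a rational quadratic $f(\cdot)$, of arbitrary dimension, whether $\Gamma(X_n)\to0$ (Theorem 3).

The first two results use conditions (A1)–(A3) of Section 2. They cover the following procedures.

**Example 1.** Suppose that only values of the quadratic $f(\cdot)$ can be observed, at points of $C_r$, with conditionally centered errors of bounded variance. For $0<c_n\le1$, take central differences between the feasible points $(1-c_n)X_n+c_n(I\pm E)/r$, where $E$ runs through an orthonormal basis of the symmetric matrices of trace zero. The bias is $O(c_n)$ and the variance is $O(c_n^{-2})$. For lazy projection, (A1)–(A3) then follow from the classical requirements $\sum a_n=\infty$ and $\sum(a_nc_n+a_n^2/c_n^2)<\infty$.

**Example 2.** Let $Y_n$ be unbiased with bounded variance, let $a_n$ be constant, and let $h_n=h$ or $h_n=(n+1)^{1/2}h$ for a continuous $h(\cdot)$. The choice $h_n(X)=\operatorname{tr}X\log X$ gives $X_n=e^{Z_n}/\operatorname{tr}e^{Z_n}$, the matrix multiplicative weights method (Arora and Kale (2007)).

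The problems that we construct are easy for other methods. With exact gradients and a small constant gain, ordinary gradient projection reaches $\Gamma\le\varepsilon$ in $O(\varepsilon^{-2})$ steps, and its iterates converge because the data are semialgebraic (Attouch, Bolte and Svaiter (2013)). Without constraints, stochastic dual averaging attains the usual nonconvex rate up to a logarithmic factor (Liu, Saad, Kotłowski and Orabona (2025)).

The closest earlier work is that of Anagnostides, Panageas, Patris and Sandholm. In (2026a) they proved exponential lower bounds for (1) in potential games, and doubly exponential bounds for fictitious play. In (2026b) they showed that convergence to stationary points can fail under constraints. Bolte and Pauwels (2022) obtained nonconvergent mirror descent from a specially built regularizer. Our results show that the limiting motion can be prescribed, and that failure cannot be recognized by any algorithm.

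Universality is known for systems that do not minimize anything. See Smale (1976) for competing species, and Andrade, Frongillo and Piliouras (2021, 2023) for replicator dynamics in general matrix games. In contrast, with exact gradients, a fixed strongly convex regularizer and a small constant gain, (1) never increases $f(\cdot)$ (Anagnostides et al. (2026a), Proposition 3.2).

In our construction $X_n$ is described by a point $y$ of the torus and a small amplitude $\rho$. The objective is nearly a multiple of $\rho^2$, so it can decrease wherever $y$ goes. The accumulated gradient converts the decrease of $\log\rho$ into motion of $y$. This is related to the fact that a flow with a strict Lyapunov function is a gradient flow in some metric (Bárta, Chill and Fašangová (2012)). The difficulty is that here the procedure must generate that metric itself, exactly, from a quadratic objective.

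Section 2 reduces (1) to a deterministic inequality. Section 3 realizes flows, and Section 4 proves undecidability.

## 2. Assumptions

Let $\mathbb S^r$ denote the real symmetric $r\times r$ matrices, with $\langle A,B\rangle=\operatorname{tr}AB$ and norm $|\cdot|$. From now on $C=C_r$, so that

$$\Gamma(X)=\langle\nabla f(X),X\rangle-\lambda_{\min}(\nabla f(X)).$$

The gains in (1) are nonrandom, $\tau_n=\sum_{i<n}a_i$, and $\mathscr B_n$ is the $\sigma$-algebra of the history up to the choice of $X_n$. For some $K\ge1$, assume the following.

**(A1)** $0<a_n\le K$ and $\tau_n\to\infty$.

**(A2)** $\sup_Ch_n-\inf_Ch_n\le K(1+\tau_n)^{3/4}$, and the maximum in (1) is attained. Ties may be broken in any measurable way.

**(A3)** Up to a multiple of $I$, $Y_n=\nabla f(X_n)+\beta_n+\psi_n$, where $\psi_n$ is $\mathscr B_{n+1}$-measurable, $E_{\mathscr B_n}\psi_n=0$, and

$$\sum_{i<n}a_i|\beta_i|\le K(1+\tau_n)^{3/4}\ \text{ w.p. 1},\qquad \sum_{n}\frac{a_n^2E|\psi_n|^2}{(1+\tau_{n+1})^{3/2}}\le K^2 .$$

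Let $M\ge1$, $T\ge1$, $L\in\mathbb S^r$, and put $t_n=T+\tau_n$. A sequence $\{X_n\}\subset C$, with gains $0<a_n\le M$ whose sum diverges, is called an **$(M,T,L)$-run** if, for all $n$,

$$\langle A_n,X_n\rangle\le\lambda_{\min}(A_n)+Mt_n^{-1/4},\qquad A_n=\frac1{t_n}\Big(TL+\sum_{i<n}a_i\nabla f(X_i)\Big). \tag{2}$$

**Lemma 1.** *Assume (A1)–(A3), and let $|Z_0+TL|\le1$ and $0<p<1$. With probability at least $1-p$, the sequence (1) is a $(6K/p,T,L)$-run. With exact gradients it is always such a run.*

**Proof.** Chow's (1960) inequality states that, for a nonnegative submartingale $U_n$ with $U_0=0$ and nonincreasing positive numbers $b_n$,

$$P\{\sup_n b_nU_n>x\}\le x^{-1}\sum_n b_nE(U_n-U_{n-1}).$$

Take $U_n=|\sum_{i<n}a_i\psi_i|^2$ and $b_n=(1+\tau_n)^{-3/2}$. With probability at least $1-p$, we get $U_n^{1/2}\le(K/p)t_n^{3/4}$ for all $n$. Up to a multiple of $I$, $Z_n$ then differs from $-t_nA_n$ by at most $(1+K+K/p)t_n^{3/4}$. Since $C$ has diameter at most $\sqrt2$, (A2) gives (2). □

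## 3. Realization of flows

Let $\mathbb T^d=R^d/2\pi\mathbb Z^d$. A trigonometric polynomial is a polynomial in the $\cos y_j$ and $\sin y_j$. It is called rational if its coefficients are rational. The function $G$ in the next theorem serves to prescribe $\Gamma$ along the flow. If only the motion is of interest, take $G=I$.

**Theorem 1.** *Let $V$ be a trigonometric polynomial vector field on $\mathbb T^d$, and let $q\ge0$ be an integer. There are an integer $r$, a smooth embedding $W:\mathbb T^d\to C_r$, and $\nu_0\in(0,1)$ with the following property.*

*Let $0<\nu\le\nu_0$. Let $G(y)$ be a $2\times2$ matrix, positive definite for all $y$, whose entries are trigonometric polynomials of degree at most $q$. Then there are a quadratic $f(\cdot)$ on $\mathbb S^r$, an $\mathbb S^r$-valued polynomial $L(\rho,y)$ in $\rho,\cos y_j,\sin y_j$, and constants $c,\rho_*>0$ such that:*

(i) *For all $y$, $f(W(y))=0$ and*

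$$\Gamma(W(y))=\max\{0,\,-\lambda_{\min}(G(y)+\nu V(y)\cdot\nabla G(y))\}.$$

(ii) *Let $y_0\in\mathbb T^d$, $0<\rho_0\le\rho_*$, $M\ge1$ and $T\ge M^4\rho_0^{-44}$. For every $(M,T,L(\rho_0,y_0))$-run, there is a solution of $\dot y=V(y)$ with $|y(0)-y_0|\le c\rho_0$ such that, for all $n$,*

$$\big|X_n-W\big(y(\nu\log(t_n/T))\big)\big|\le c\rho_0\,(T/t_n)^{1/320}. \tag{3}$$

(iii) *If $V$, $G$ and $\nu$ are rational, so are the coefficients of $f$ and $L$.*

**Proof.** Put $\delta=1/80$ and $\gamma=1-\delta$. Constants implied by $O(\cdot)$ depend only on $V$ and $q$, and $\nu_0$ is taken small in terms of them. The number $\rho_*\le\nu$ is chosen last.

*Step 1. Matrices that represent trigonometric polynomials.* Let $\mathscr H_N$ be the tensor product of $dN$ copies of $R^2$, indexed by the pairs $(j,l)$ with $j\le d$ and $l\le N$. Let $R_y$ rotate each factor $(j,l)$ through the angle $y_j/2$. Define the unit vectors

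$$w(0)=(1,0)\otimes\cdots\otimes(1,0),\qquad w(y)=R_yw(0).$$

The *symbol* of a matrix $A$ on $\mathscr H_N$ is $\hat A(y)=\langle Aw(y),w(y)\rangle$. Acting on the factor $(j,l)$, the matrices

$$\sigma^c=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \sigma^s=\begin{pmatrix}0&1\\1&0\end{pmatrix}$$

have the symbols $\cos y_j$ and $\sin y_j$. Symbols of matrices on different factors multiply. Hence any trigonometric polynomial is the symbol of a symmetric matrix when $N$ is large enough. When $N$ is increased, we replace $A$ by $A\otimes I$, which has the same symbol.

We need a linear map $\mathscr N_y$ of the symmetric matrices into themselves such that

$$\widehat{\mathscr N_yA}\equiv0,\qquad\text{and}\qquad (A-\mathscr N_yA)w(y)=\hat A(y)w(y)\ \text{ if }\ \nabla\hat A(y)=0. \tag{4}$$

Index the standard basis $e_U$ of $\mathscr H_N$ by the set $U$ of factors that equal $(0,1)$. Thus $e_\emptyset=w(0)$. Write $x\odot x'=xx'^{\top}+x'x^\top$. If $|U|\ge2$, split $U$ into two nonempty sets $U_1,U_2$, and put

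$$N_U=e_U\odot e_\emptyset-e_{U_1}\odot e_{U_2}.$$

If $U=\{(j,l)\}$, put $N_U=(e_{\{(j,l)\}}-e_{\{(j,1)\}})\odot e_\emptyset$. The product form of $w(y)$ shows that every $N_U$ has symbol zero.

Define $\mathscr N_0A=\sum_{U\ne\emptyset}\langle Ae_\emptyset,e_U\rangle N_U$. Since $\partial_j\hat A(0)=\sum_l\langle Ae_\emptyset,e_{\{(j,l)\}}\rangle$, we have

$$(A-\mathscr N_0A)e_\emptyset=\hat A(0)e_\emptyset+\sum_j\partial_j\hat A(0)\,e_{\{(j,1)\}}.$$

Thus $\mathscr N_yA=R_y\,\mathscr N_0(R_y^\top AR_y)\,R_y^\top$ satisfies (4). Its dependence on $y$ is that of a rational trigonometric polynomial.

*Step 2. The objective.* On $\mathscr H_N\oplus\mathscr H_N$, define $v(\rho,y)=(w(y),\rho w(y))$ and

$$A^{(0)}=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad A^{(1)}=\frac12\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad A^{(2)}=\begin{pmatrix}0&0\\0&A\end{pmatrix},$$

where $A$ must be symmetric in the first and third cases. Then $\langle A^{(i)}v,v\rangle=\rho^i\hat A(y)$. The motion that we want has the generator

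$$\mathscr D=\nu V(y)\cdot\nabla_y-\delta\rho\,\partial_\rho .$$

An *observable of weight* $i\in\{0,1,2\}$ is a pair $(F,\varphi)$, where $F=A^{(i)}$, the function $\varphi$ is $\rho^i$ times a trigonometric polynomial, and

$$\langle Fv(\rho,y),v(\rho,y)\rangle=(1+\mathscr D)\varphi(\rho,y). \tag{5}$$

The matrix $F$ may depend polynomially on $\nu$, but $\varphi$ does not depend on $\nu$. By Step 1, each such $\varphi$ belongs to an observable with symmetric $A$. The purpose of (5) is to make $\varphi$ the running average of $\langle F,X\rangle$ along the desired motion.

The $2d+1$ *basic* observables have weight 1. For $\varphi=\rho$, take $A=\gamma I$. For $\varphi=\rho\cos y_j$ and $\varphi=\rho\sin y_j$, take

$$A=\gamma\Sigma_j^c+\nu A_j^c\qquad\text{and}\qquad A=\gamma\Sigma_j^s+\nu A_j^s .$$

Here $A_j^c,A_j^s$ are symmetric, with symbols $-V_j\sin y_j$ and $V_j\cos y_j$. The matrices $\Sigma_j^c,\Sigma_j^s$ are the averages of $\sigma^c,\sigma^s$ over all the factors $(j,1),\dots,(j,N)$, for the final value of $N$.

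Put $g=V/(\delta\gamma(d+1))$, and define the kernel

$$\begin{aligned}\Phi(\rho,y;\rho',y')={}&\frac\nu2(\rho'^2-\rho^2)\sum_j\big(g_j(y)+g_j(y')\big)\sin(y_j'-y_j)\\&+\frac{\nu^2}{2\delta}(\rho'-\rho)^2\big((g\cdot V)(y)+(g\cdot V)(y')\big).\end{aligned}$$

It is symmetric in its two pairs of arguments and homogeneous of degree 2 in $(\rho,\rho')$. Hence

$$\Phi=\sum\kappa_{\alpha\alpha'}\varphi_\alpha(\rho,y)\varphi_{\alpha'}(\rho',y')$$

for a finite family of further observables $(F_\alpha,\varphi_\alpha)$ with symmetric $A$. The coefficients are symmetric, are polynomials divisible by $\nu$, and vanish unless the two weights add to 2. Let $N_0$ be large enough for these observables and for the $A_j^c,A_j^s$. As a first version of the objective, take

$$\langle I^{(2)},X\rangle-\frac1{\gamma(d+1)}\sum_{\alpha\text{ basic}}\langle F_\alpha,X\rangle^2+\frac12\sum\kappa_{\alpha\alpha'}\langle F_\alpha,X\rangle\langle F_{\alpha'},X\rangle. \tag{6}$$

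In the gradient of (6), replace each number $\langle F_\alpha,X\rangle$ by $\varphi_\alpha(\rho,y)$. The result has the form

$$L_1(\rho,y)=\begin{pmatrix}0&-\rho S_y\\-\rho S_y&I\end{pmatrix}+\begin{pmatrix}\rho^2B_0&\rho B_1\\\rho B_1&B_2\end{pmatrix}, \tag{7}$$

where

$$S_y=\frac1{d+1}\Big(I+\sum_j(\cos y_j\,\Sigma^c_j+\sin y_j\,\Sigma^s_j)\Big),\qquad S_yw(y)=w(y).$$

The symmetric matrices $B_i$ act on $\mathscr H_{N_0}$. They are trigonometric polynomials in $y$, are divisible by $\nu$, and do not depend on $N$.

Let $v'=v(\rho',y')$ and $m=(1+\sum_j\cos(y'_j-y_j))/(d+1)$, and let $\mathscr D'$ act on $(\rho',y')$. By (5),

$$\langle L_1v',v'\rangle=\big[\rho'^2-2\rho\rho'm\big]-\frac{2\nu\rho\rho'}{\gamma}V(y')\cdot\nabla_{y'}m+(1+\mathscr D')\Phi. \tag{8}$$

The bracket is the contribution of the first matrix in (7). Expand the other two terms in $\Delta\rho=\rho'-\rho$ and $\Delta y=y'-y$. To first order, the middle term is $2\delta\nu\rho^2\,g\cdot\Delta y$. The kernel $\Phi$ begins with the quadratic terms

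$$2\nu\rho\,\Delta\rho\;g\cdot\Delta y+(\nu^2/\delta)(g\cdot V)(\Delta\rho)^2 .$$

Therefore, to first order, the last term of (8) is

$$-2\delta\nu\rho^2\,g\cdot\Delta y+2\nu^2\rho\,(g\cdot V)\Delta\rho-2\nu^2\rho\,(g\cdot V)\Delta\rho .$$

All these terms cancel. Taking $\rho=1$, we find that $\hat B_0(y')+2\rho'\hat B_1(y')+\rho'^2\hat B_2(y')$ vanishes, with its first derivatives, at $(\rho',y')=(1,y)$. With $B=B_0+2B_1+B_2$ and $E=B_1+B_2$, this says that

$$\hat B(y)=0,\qquad\nabla\hat B(y)=0,\qquad\hat E(y)=0.$$

On $\mathscr H_{N_0}$, form $\mathscr N_yB$ and the antisymmetric matrix $\Theta=Eww^\top-ww^\top E$, where $w=w(y)$. Then $(B-\mathscr N_yB)w=0$ by (4), and $\Theta w=Ew$. These identities persist when $N$ is increased. Define

$$L_2(\rho,y)=\begin{pmatrix}-\rho^2\mathscr N_yB&\rho\Theta\\-\rho\Theta&0\end{pmatrix}.$$

Multiplying out both rows gives the exact identity

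$$(L_1+L_2)\,v(\rho,y)=(-\rho^2w(y),\,0). \tag{9}$$

We next add $L_2$ to the gradient. Fourier expansion in $y$ gives a finite sum $L_2=\nu\sum_b\varphi_b(\rho,y)\tilde F_b$, in which the weights of $\varphi_b$ and $\tilde F_b$ add to 2. Both $\mathscr N_yB$ and $\Theta$ have symbol zero for every $y$, so their Fourier coefficients do also. Thus each $(\tilde F_b,0)$ is an observable. Choose observables $(F_b,\varphi_b)$, and add

$$\nu\sum_b\langle F_b,X\rangle\langle\tilde F_b,X\rangle$$

to (6). Under the substitution used for (7), the gradient of this term is exactly $L_2$.

Finally, choose observables of weight 0, indexed by $\alpha\in\mathscr G$, whose functions $\varphi_\alpha$ form a rational basis of the trigonometric polynomials of degree at most $q$. Write $G=\sum_{\mathscr G}\varphi_\alpha G_\alpha$. Now fix $N\ge N_0$ large enough for all the observables chosen.

Let $X$ act on $\mathscr H_N\oplus\mathscr H_N\oplus R^2$, with blocks $X^{ij}$, and let $r$ be the dimension of this space. Extend the $F_\alpha$ by zero. Collect all the quadratic terms introduced so far in one symmetric array, again called $\kappa$, and define

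$$f(X)=\operatorname{tr}X^{22}+\frac12\sum\kappa_{\alpha\alpha'}\langle F_\alpha,X\rangle\langle F_{\alpha'},X\rangle+\sum_{\alpha\in\mathscr G}\langle F_\alpha,X\rangle\langle G_\alpha,X^{33}\rangle. \tag{10}$$

For a vector $\xi=(\xi_\alpha)$, define matrices on the first two blocks and on the third block by

$$\Lambda(\xi)=I^{(2)}+\sum\kappa_{\alpha\alpha'}\xi_\alpha F_{\alpha'},\qquad\Lambda_3(\xi)=\sum_{\alpha\in\mathscr G}\xi_\alpha G_\alpha .$$

Thus $\Lambda(\varphi(\rho,y))=L_1+L_2$. Put

$$L(\rho,y)=\Lambda(\varphi(\rho,y))\oplus G(y),\qquad W(y)=w(y)w(y)^\top\oplus0\oplus0 .$$

The map $W$ is an embedding, since the $\cos y_j$ and $\sin y_j$ are linear functions of $W(y)$. All the choices can be made rationally when the data are rational, which gives (iii).

At $X=W(y)$, we have $\langle F_\alpha,X\rangle=0$ for the weights 1 and 2. Hence $f(X)=0$ and, by (5),

$$\nabla f(X)=0\oplus(I+O(\nu))\oplus(G+\nu V\cdot\nabla G).$$

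This proves (i).

*Step 3. The lowest eigenvector of $\Lambda(\xi)$.* Write the basic components of $\xi$ as $r_0$ and $r_j(\cos y_j,\sin y_j)$, $1\le j\le d$. When all the $r_j$ are positive, this defines $y$. Let $i(\alpha)$ be the weight of $\alpha$, and put

$$\rho=\frac{r_0+\dots+r_d}{d+1},\qquad e_\alpha=\rho^{-i(\alpha)}\big(\xi_\alpha-\varphi_\alpha(\rho,y)\big).$$

Call $\xi$ *regular* if $|e|\le\rho\le\nu$. In that case $r_j=\rho(1+O(\rho))$.

We claim that, for regular $\xi$, the least eigenvalue of $\Lambda(\xi)$ is at most $-\rho^2/2$, and the next one exceeds it by at least $c_1\rho^2$. Here $c_1\in(0,1/2)$ depends only on $V$ and $q$. Moreover, the corresponding unit eigenvector $u$, extended by zero, satisfies

$$\langle F_\alpha u,u\rangle=(1+\mathscr D)\varphi_\alpha(\rho,y)+O(\nu\rho^{i(\alpha)+1}),\qquad|uu^\top-W(y)|=O(\rho). \tag{11}$$

To prove this, let $D=I\oplus\rho I$. Since paired weights add to 2, we can write $\Lambda(\xi)=\rho^2D^{-1}PD^{-1}$, where $P$ depends only on $(y,e,\nu)$. It is affine in $e$ and polynomial in $\nu$. At $\nu=0$ it equals

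$$P^0=\begin{pmatrix}0&-S\\-S&I\end{pmatrix},\qquad S=\frac{r_0I+\sum_jr_j(\cos y_j\,\Sigma_j^c+\sin y_j\,\Sigma_j^s)}{(d+1)\rho}.$$

The eigenvalues of $S$ are $(r_0+\sum_j r_j\mu_j)/((d+1)\rho)$, with $\mu_j\in\{-1,-1+2/N,\dots,1\}$. So $Sw=w$, and the norm of $S$ on $w^\perp$ is at most $1-1/(N(d+1))$. In particular, $P^0(w,w)=(-w,0)$. By (9), the same holds for $P$ when $e=0$. As $P-P^0$ is divisible by $\nu$,

$$P(w,w)=(-w,0)+O(\nu|e|). \tag{12}$$

Let $-\lambda\rho^2$ be the least eigenvalue of $\Lambda(\xi)$. Then $\lambda$ is the least number for which $P+\lambda D^2$ is positive semidefinite. Since $P=P^0+O(\nu)$ and $S$ has operator norm 1, we get $\lambda\le1+O(\nu)$. Testing on $(w,w)$ gives $\lambda\ge1-O(\nu)$.

Thus the singular matrix $P+\lambda D^2$ is within $O(\nu)$ of $P^0+(I\oplus0)$. The latter has kernel spanned by $(w,w)$, and its other eigenvalues are at least $1/(N(d+1))$. It follows that the second eigenvalue of $P+\lambda D^2$ is at least some $c_1>0$, and that its kernel makes an angle $O(\nu)$ with $(w,w)$. By (12) and regularity,

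$$(P+\lambda D^2)(w,w)=((\lambda-1)w,0)+O(\nu\rho).$$

The inner product with a unit vector of the kernel gives $\lambda-1=O(\nu\rho)$. Hence $(w,w)$ is within $O(\nu\rho)$ of the kernel. This kernel contains $D^{-1}u$, and $|u|=1$, so

$$D^{-1}u=\pm(w,w)+O(\nu\rho).$$

This and (5) give (11). Finally, $\Lambda(\xi)+\lambda\rho^2I=\rho^2D^{-1}(P+\lambda D^2)D^{-1}$, and $D^{-1}$ does not decrease lengths. The minimax principle gives the gap $c_1\rho^2$.

*Step 4. One averaging step.* Let $\xi$ be regular and $0<\theta\le\rho^2$. Suppose that

$$\xi^+_\alpha=(1-\theta)\xi_\alpha+\theta\big[(1+\mathscr D)\varphi_\alpha(\rho,y)+O(\nu\rho^{i(\alpha)+1})\big]. \tag{13}$$

We claim that $\xi^+$ is regular, and that its coordinates satisfy

$$y^+=y+\theta\nu V(y)+O(\theta\nu\rho),\qquad\rho^+=\rho\big(1-\delta\theta+O(\theta\nu\rho)\big). \tag{14}$$

The $j$th basic pair of $\xi^+$ is

$$[(1-\theta)r_j+\theta\gamma\rho](\cos y_j,\sin y_j)+\theta\nu\rho V_j(y)(-\sin y_j,\cos y_j)+O(\theta\nu\rho^2).$$

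Its angle is as stated in (14). Its length is $(1-\theta)r_j+\theta\gamma\rho+O(\theta\nu\rho^2)$, and this formula also holds for $j=0$. Averaging over $j$ completes the proof of (14).

Since $\theta^2\le\theta\nu\rho$, Taylor's formula gives

$$\varphi_\alpha(\rho^+,y^+)=(1+\theta\mathscr D)\varphi_\alpha(\rho,y)+O(\theta\nu\rho^{i(\alpha)+1}).$$

Subtracting this from (13), we obtain

$$e_\alpha^+=(\rho/\rho^+)^{i(\alpha)}\big[(1-\theta)e_\alpha+O(\theta\nu\rho)\big].$$

For small $\nu$ we have $1-2\delta\theta\le\rho^+/\rho\le1-3\delta\theta/4$. Hence

$$\frac{|e^+|}{\rho^+}\le\frac{1-\theta+O(\theta\nu)}{(1-2\delta\theta)^3}\le1,$$

and $\xi^+$ is regular. As $\theta\le\nu^2$, the same bounds give

$$(1-\theta)^{2\delta}\le\rho^+/\rho\le(1-\theta)^{\delta/2}. \tag{15}$$

*Step 5. Induction along a run.* Given a run as in (ii), put $\theta_n=a_n/t_{n+1}$, $\zeta_n=Mt_n^{-1/4}$, and

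$$\xi_{n,\alpha}=\frac1{t_n}\Big(T\varphi_\alpha(\rho_0,y_0)+\sum_{i<n}a_i\langle F_\alpha,X_i\rangle\Big).$$

Then $\xi_{n+1,\alpha}=(1-\theta_n)\xi_{n,\alpha}+\theta_n\langle F_\alpha,X_n\rangle$. By (10), the matrix in (2) is

$$A_n=(\Lambda(\xi_n)+E_n)\oplus\Lambda_3(\xi_n),\qquad E_n=\frac1{t_n}\sum_{i<n}a_i\sum_{\alpha\in\mathscr G}\langle G_\alpha,X_i^{33}\rangle F_\alpha .$$

Let $2\mu=\min_y\lambda_{\min}(G(y))>0$. In the rest of the proof, $(\rho_n,y_n)$ denotes the coordinates of $\xi_n$. We show by induction that $\xi_n$ is regular, that

$$\rho_0(T/t_n)^{2\delta}\le\rho_n\le\rho_0(T/t_n)^{\delta/2}, \tag{16}$$

and that $\operatorname{tr}X_i^{33}\le\zeta_i/\mu$ for $i<n$. This is clear for $n=0$. Suppose that it holds for $n$.

Since $20\delta=1/4$ and $T\ge M^4\rho_0^{-44}$, (16) gives

$$\theta_n\le\zeta_n\le\rho_0\rho_n^{10}.$$

Also $t_{i+1}\le2t_i$, so $\sum_{i<n}a_it_i^{-1/4}\le3t_n^{3/4}$. Therefore $|E_n|\le c_2\zeta_n$, where $c_2$ depends only on $V,q,G$.

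If $\rho_*$ is small enough, then $\lambda_{\min}(\Lambda_3(\xi_n))\ge\mu$ by regularity, and $\lambda_{\min}(A_n)\le0$ by Step 3. The block form of $A_n$ now gives

$$\langle A_n,X_n\rangle\ge\lambda_{\min}(A_n)+\mu\operatorname{tr}X_n^{33}.$$

By (2), $\operatorname{tr}X_n^{33}\le\zeta_n/\mu$.

Next, $X_n$ minimizes $\langle\Lambda(\xi_n)\oplus\Lambda_3(\xi_n),X\rangle$ over $C$ to within $(1+2c_2)\zeta_n$. Let $u_n$ be the eigenvector of Step 3. For small $\rho_*$, the spectral gap yields

$$|X_n-u_nu_n^\top|^2\le2\big(1-\langle X_nu_n,u_n\rangle\big)\le\frac{2(1+2c_2)\zeta_n}{c_1\rho_n^2}\le\rho_n^8 .$$

Since $\rho_n^4\le\nu\rho_n^{i(\alpha)+1}$, (11) shows that the step from $\xi_n$ to $\xi_{n+1}$ has the form (13). Step 4 and the identity $1-\theta_n=t_n/t_{n+1}$ complete the induction. We have also shown that

$$|X_n-W(y_n)|=O(\rho_n),\qquad y_{n+1}=y_n+\theta_n\nu V(y_n)+O(\theta_n\rho_n). \tag{17}$$

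*Step 6. Passage to an exact solution.* Lift $\{y_n\}$ to $R^d$, and let $\Psi_s$ be the flow of $\nu V$. For small $\nu$, its Lipschitz constant is at most $e^{\delta|s|/8}$. Put $s_n=\log(t_n/T)$ and $\bar y_n=\Psi_{-s_n}(y_n)$. Since $\theta_n\le s_{n+1}-s_n=\theta_n+O(\theta_n^2)$, (16) and (17) imply

$$|\bar y_{n+1}-\bar y_n|=O\big(\rho_0(s_{n+1}-s_n)e^{-3\delta s_{n+1}/8}\big).$$

Thus $\bar y_n$ has a limit $y^*$, and $|\bar y_n-y^*|=O(\rho_0e^{-3\delta s_n/8})$. In particular $|y^*-y_0|=O(\rho_0)$, and

$$|y_n-\Psi_{s_n}(y^*)|=O(\rho_0e^{-\delta s_n/4}).$$

Together with (17), this is (3) for the solution with $y(0)=y^*$. □

*Remark.* The objective does not depend on the regularizers, the gains or the noise. By Lemma 1, one objective serves all procedures that satisfy (A1)–(A3). Only the scale $T$ of the starting value depends on $K$ and $p$.

## 4. Undecidability

A counter machine has configurations $c=(c_0,\dots,c_m)$ of nonnegative integers. The coordinate $c_0\in\{0,\dots,J\}$ is an instruction label, and the others are counters. One step adds to $c$ a vector that depends only on $c_0$ and on which counters are zero. The label $J\ge1$ means that the machine has halted, and the vector added is then zero.

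Let $H(k)\in\{1,2,\dots,\infty\}$ be the number of steps needed to halt from $(0,k,0,\dots,0)$. Fix a universal machine, for which $\{k:H(k)<\infty\}$ is undecidable (Minsky (1967)).

Theorem 1 does not determine $y(0)$ exactly. We therefore need a simulation on a torus that works from an open set of initial points. The use of a clock to iterate a map by a differential equation goes back to Branicky (1995). Simulations that tolerate errors were given by Graça, Campagnolo and Buescu (2008), and compactification of polynomial simulations was used by Cardona, Miranda and Peralta-Salas (2022). We give a direct proof of the version required here.

**Lemma 2.** *There are a rational trigonometric polynomial vector field $V$ on a torus, a constant $c_*>0$, and points $y^k$ with the following properties. The cosines and sines of the coordinates of $y^k$ are rational and computable from $k$. Every solution with $|y(0)-y^k|\le c_*/(k+1)^2$ has a first coordinate that satisfies*

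$$\sin y_1(s)\le-3/4\quad\text{for all finite } s\in[0,H(k)].$$

*If $H(k)<\infty$, then $\sin y_1(s)\ge3/4$ for all large $s$.*

**Proof.** Represent $c$ by the points $x\in R^{m+1}$ with $|x-2\pi c|_\infty\le1$. Use the affine tests $x_j-3$, for $1\le j\le m$, and $x_0-q_i$, for $1\le i\le J$, where $q_i$ is rational and within $0.1$ of $(2i-1)\pi$. Call these tests $\ell_i(x)$, with $\ell_1=x_0-q_J$.

On the points that represent $c$, each $|\ell_i|\ge1$, and the vector $\operatorname{sg}(c)$ of their signs is constant. It determines the next step. Its first component is $+1$ exactly when the machine has halted. Choose a rational polynomial map $\Delta$ such that the step is $c\mapsto c+\Delta(\operatorname{sg}(c))$. Consider the system

$$\begin{gathered}\dot\omega=1,\qquad\dot z=z,\qquad\dot x=\Delta(b),\\ \dot b_i=\Pi\,\big[z(1-b_i^2)\ell_i(x)-b_i\big],\qquad\Pi=\frac{z^7}{1+z^{12}(1-\cos\omega)}.\end{gathered} \tag{18}$$

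Let $c^0,c^1,\dots$ be the configurations on input $k$, and let $\eta>0$ be a small rational number, independent of $k$. Take the nominal initial values

$$\omega=\pi,\qquad z=(k+1)/\eta,\qquad b=(1-2\eta)\operatorname{sg}(c^0),$$

with $x$ rational and within $\eta$ of $\pi(c^0+c^1)$. Allow each initial coordinate to be perturbed by at most $\eta$. In this proof, implied constants depend only on the machine.

Use $\omega$ as the time. The cube $|b|_\infty\le1$ is invariant, so $\dot x=O(1)$ and the solution exists for all later times. For $n\ge1$, let $z_n$ be the value of $z$ at $\omega=2\pi n$, and let $I_n$ be the interval $|\omega-2\pi n|\le1/z_n$. Then $\sum_n1/z_n=O(\eta)$.

Between $I_n$ and $I_{n+1}$, we have $\Pi=O(z_n^{-3})$ and $\ell_i(x)=O(k+n)=O(z_n)$. So $b$ changes there by $O(1/z_n)$. Similarly, it changes by $O(\eta)$ before $I_1$. Hence $x=2\pi c^1+O(\eta)$ at $\omega=2\pi$.

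On $|\omega-2\pi n|\le z_n^{-6}$, the function $\Pi$ is at least a constant times $z_n^7$. Thus $\int_{I_n}\Pi\,d\omega\ge2$ for small $\eta$.

Suppose that $|x-2\pi c^n|_\infty\le1/2$ at $\omega=2\pi n$. Then $x$ represents $c^n$ throughout $I_n$. If $\ell_i\ge1$ there, the bracket in (18) is at least

$$(z_n/2)(1-b_i^2)-b_i,$$

which is at least 1 for $-1\le b_i\le1-4/z_n$. Consequently $b_i$ increases while it is below $1-4/z_n$, and is at least this large at the end of $I_n$. The case $\ell_i\le-1$ is symmetric.

It follows that $b=\operatorname{sg}(c^n)+O(1/z_n)$ between $I_n$ and $I_{n+1}$, and that

$$x(2\pi(n+1))-x(2\pi n)=2\pi(c^{n+1}-c^n)+O(1/z_n).$$

These errors sum to $O(\eta)$. For small $\eta$, the supposition therefore holds for every $n$, by induction. Moreover, $b_1\le-1/2$ before $I_{H(k)}$, and $b_1\ge1/2$ after it. If $H(k)=\infty$, the first inequality holds always. The time that elapses before $I_{H(k)}$ is at least $H(k)$.

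Now write each of the real variables $z,x_j,b_i$ as $\tan(y_l/2)$ for an angle $y_l$, with $y_1$ corresponding to $b_1$. Keep $\omega$ as a further angle. Multiply the resulting vector field by

$$\Omega=\Omega_0\big(1+z^{12}(1-\cos\omega)\big)\prod_l(1+\cos y_l)^{q_0}.$$

For a large integer $q_0$ and a small rational $\Omega_0>0$, both $\Omega$ and the new field are rational trigonometric polynomials. Also $0<\Omega\le1$ wherever the real variables are finite. The new field thus traverses the whole of each forward orbit above, and does so no faster than (18).

The conclusions about $y_1$ follow from $\sin y_1=2b_1/(1+b_1^2)$. With $\eta$ now fixed, the nominal real coordinates are at most a constant times $k+1$. Hence the allowed perturbations include a ball of radius $c_*/(k+1)^2$ in the angles. □

**Theorem 2.** *There are an integer $r$, a quadratic $f(\cdot)$ on $\mathbb S^r$ with rational coefficients, and $\varepsilon>0$ with the following property. From integers $k\ge0$, $K\ge1$ and a rational $p\in(0,1)$, one can compute a rational $Z^*\in\mathbb S^r$ such that every procedure (1) on $C_r$ that satisfies (A1)–(A3) with constant $K$, and has $|Z_0-Z^*|\le1$, obeys the following with probability at least $1-p$:*

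(a) *$\Gamma(X_n)\ge\varepsilon$ for all $n\le H(k)$, and so for all $n$ if $H(k)=\infty$.*

(b) *$\Gamma(X_n)\to0$ if $H(k)<\infty$.*

*With exact gradients, (a) and (b) always hold.*

**Proof.** Adjoin to the field of Lemma 2 one more angle $y_d$, with $V_d=1$ and $y^k_d=0$. Put

$$\chi(y)=\tfrac58+\tfrac12\sin y_1,\qquad G(y)=(1+\nu^2\chi(y))I+\cos y_d\,\sigma^c+\sin y_d\,\sigma^s .$$

Then $\lambda_{\min}(G)=\nu^2\chi>0$, whereas

$$\begin{aligned}\lambda_{\min}(G+\nu V\cdot\nabla G)&=1+\nu^2\chi+\nu^3V\cdot\nabla\chi-(1+\nu^2)^{1/2}\\&=\nu^2(\chi-\tfrac12)+O(\nu^3).\end{aligned}$$

Apply Theorem 1 with $q=1$ and a small rational $\nu$, and put $\varepsilon=\nu^2/10$. By part (i),

$$\Gamma(W(y))\ge2\varepsilon\ \text{ if }\ \sin y_1\le-\tfrac34,\qquad\Gamma(W(y))=0\ \text{ if }\ \sin y_1\ge\tfrac34 .$$

The function $\Gamma$ has a Lipschitz constant $c_\Gamma$ on $C_r$. Put $\rho(k)=c_3/(k+1)^2$, where the rational $c_3>0$ is so small that $c_3\le\rho_*$, $cc_3\le c_*$ and $c_\Gamma cc_3\le\varepsilon$. The matrix $L_k=L(\rho(k),y^k)$ is rational and computable from $k$.

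Consider a run for $L_k$ with $T\ge M^4\rho(k)^{-44}$. The solution in (3) is one of those described in Lemma 2. Its time argument $\nu\log(t_n/T)$ tends to infinity, and is at most $nM/T\le n$. Therefore

$$\text{every }(M,T,L_k)\text{-run with }T\ge M^4\rho(k)^{-44}\text{ satisfies (a) and (b).} \tag{19}$$

Take $M=6K/p$, $T=M^4\rho(k)^{-44}$ and $Z^*=-TL_k$, and use Lemma 1. □

*Remark.* Fix any procedure that satisfies (A1)–(A3) with one constant $K$ for all starts, and fix $p<1/2$. No algorithm can separate the rational starts for which $\Gamma(X_n)\to0$ with probability at least $1-p$ from those for which $\inf_n\Gamma(X_n)\ge\varepsilon$ with that probability. Among starts of the first kind, no computable function of $Z_0$ bounds the median time needed to reach $\Gamma<\varepsilon$. By (a), such a function would give a computable bound on the finite values of $H(k)$.

The starting values in Theorem 2 are large. The next theorem makes the procedure accumulate such a value by itself. An initial phase with the same purpose, in a matrix game, appears in Anagnostides et al. (2026a).

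**Theorem 3.** *Fix gains that satisfy (A1). Let $Z_0=0$ and $Y_n=\nabla f(X_n)$, and let either $h_n(X)=|X|^2/2$ for all $n$, or $h_n(X)=\operatorname{tr}X\log X$ for all $n$. From $k$ one can compute an integer $r_k$ and a rational quadratic objective on $C_{r_k}$ such that*

$$\Gamma(X_n)\to0\ \text{ if }\ H(k)<\infty,\qquad\liminf_n\Gamma(X_n)\ge\varepsilon\ \text{ if }\ H(k)=\infty .$$

*Here $\varepsilon$ is as in Theorem 2, and the gradients of these objectives have a common Lipschitz constant. Thus it is undecidable whether all accumulation points are stationary, and also whether some accumulation point is stationary.*

**Proof.** Take $r$, $f$ and $L_k$ from Theorem 2. Multiply the linear term of $f$ by $\operatorname{tr}X$. On $C_r$ this changes the gradient only by a multiple of $I$, so (19) is unaffected. Now $\nabla f$ is linear.

Let $R$ be a large integer, and put $r_k=r+R$. Subtract a rational multiple of $I$ from $L_k$ to obtain $L'$ with $-1/r_k\le\lambda_{\min}(L')\le0$. For $X\in C_{r_k}$, let $X'$ be its leading $r\times r$ block, and let $x=\operatorname{tr}X'$. Define

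$$f_k(X)=f(X')+(1-x)\langle L',X'\rangle-Qx^2 ,$$

where $Q$ is chosen below. Its gradient is

$$\big[\nabla f(X')+(1-x)L'-(\langle L',X'\rangle+2Qx)I\big]\oplus0. \tag{20}$$

Put $J_n=\sum_{i<n}a_ix_i$ and $U_n=\tau_n-J_n$. Since $|X'|\le x$, we have $Z_n=Z_n'\oplus0$, where

$$|Z'_n+U_nL'-2QJ_nI|\le c_4J_n. \tag{21}$$

The $L_k$ are bounded, so the integer $c_4$ can be chosen independently of $k,R,Q$. We choose it so that $|\nabla f(X')-\langle L',X'\rangle I|\le c_4x$, and take $Q=c_4+1$. The assertion about Lipschitz constants follows from (20).

Let $m_n=\lambda_{\max}(Z'_n)$. By (21), $m_n\ge QJ_n\ge0$. For both regularizers, $X_n$ is obtained by applying a nondecreasing function to the eigenvalues of $Z_n$. So $x_n\ge1/r_k$. It follows that $J_n\to\infty$, that $U_n\le r_kJ_n$, and that

$$QJ_n\le m_n\le3QJ_n .$$

*Case A: the Euclidean regularizer.* Here $X_n$ is the positive part of $Z_n+\lambda I$, for some $\lambda\le1/R$. Thus $x_n\le3rQ(J_n+1/R)$, and $x_n=1$ whenever $m_n\ge1$. The first inequality gives $J_n+1/R\le e^{3rQ\tau_n}/R$. If $n_0$ is the first $n$ with $QJ_n\ge1$, then

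$$\tau_{n_0}\ge\frac{\log(R/Q)}{3rQ},\qquad J_{n_0}\le1+K,\qquad x_n=1\ \text{ for }n\ge n_0 .$$

*Case B: the entropic regularizer.* Here $x_n\le re^{m_n}/R$ and $1-x_n\le R/(R+e^{m_n})$. As long as $6QJ_n\le\log R$, we have $x_n\le rR^{-1/2}$. If $n_0$ is the first $n$ with $QJ_n\ge\log R$, then

$$\tau_{n_0}\ge\frac{R^{1/2}\log R}{6rQ},\qquad J_{n_0}\le\log R+K .$$

For $n\ge n_0$, we have $x_n\ge1/2$ and $1-x_n\le Re^{-QJ_n}$. Hence $x_n\to1$, and

$$\sum_{n\ge n_0}a_n(1-x_n)\le2R\sum_{n\ge n_0}(J_{n+1}-J_n)e^{-QJ_n}\le2e^{QK}/Q .$$

In both cases, put $T=U_{n_0}$, $M=K+r+2$ and $\tilde X_n=X'_n/x_n$. For $n\ge n_0$, the matrix $\tilde X_n$ maximizes $\langle Z_n',X\rangle-h_n(X)$ over $C_r$, where the oscillation of $h_n$ is at most $r$. By (20) and (21), up to a multiple of $I$,

$$Z'_n=-TL_k-\sum_{n_0\le i<n}a_ix_i\nabla f(\tilde X_i)+E'_n,\qquad|E'_n|\le c_5(1+J_{n_0}),$$

with $c_5$ independent of $k$ and $R$.

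The bounds in the two cases allow us to compute an $R$ for which $T\ge M^4\rho(k)^{-44}$ and $c_5(1+J_{n_0})\le T^{3/4}$. Then $\{\tilde X_n,\ n\ge n_0\}$, with the gains $a_nx_n$, is an $(M,T,L_k)$-run. So (19) applies to it.

Finally, at a point $\tilde X\oplus0$ with $\tilde X\in C_r$, the leading block of (20) is negative definite. It differs from $\nabla f(\tilde X)$ by a multiple of $I$. The value of $\Gamma$ for $f_k$ at this point therefore equals its value for $f$ at $\tilde X$. Since $X_n-(\tilde X_n\oplus0)\to0$, the theorem follows. □

## 5. Extensions

Theorem 3 also applies to games. On $C_{r_k}$, write $f_k(X)=\langle X,\mathscr AX\rangle/2$ with $\mathscr A$ self-adjoint, and let two players share the cost $\langle X,\mathscr AX'\rangle$. If both use matrix multiplicative weights from $Z_0=0$, with exact gradients and the same gains, then both play the sequence of Theorem 3. The amount that either could gain by deviating is $\Gamma(X_n)$. So approach to the set of Nash equilibria is undecidable for these common-interest games. The same holds for complex density matrices, the setting of Lin, Piliouras, Sim and Varvitsiotis (2023), since the iterates remain real when the cost is applied to real parts.

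The results do not conflict with those of Kushner (1974), whose searches are one-dimensional and are restarted from a feasible point after finitely many steps. Our construction depends on an accumulated gradient that is never reset.

No attempt has been made to keep $r$ small or $\varepsilon$ large. Theorems 1 and 2 tolerate noise and small changes of the starting value, but nothing is asserted about perturbations of the objective. We do not know whether undecidability can occur when $C$ is a polytope and the regularizer is Euclidean or entropic.
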